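# Dimension-free guarantees for penalized estimation of sparse Markov regime-switching vector autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study penalized conditional likelihood estimation of sparse Gaussian Markov regime-switching vector autoregressive (MSVAR) models. Chavez-Martinez, Agarwal, Khalili and Ahmed (2023) proved that, in fixed dimension $d$, some local maximizer is $\sqrt n$-consistent and sparse. We prove finite-sample results for every global maximizer, with constants that do not depend on $d$. With $s$ active parameters, the squared estimation error is of order at most $s\log(2d)/n$. This rate is minimax optimal, and it holds even when $d$ and $s$ are exponentially larger than $n$. Under signal strength conditions, the estimator recovers the support exactly and equals an oracle maximum likelihood estimator. A refitting step gives entrywise accuracy and support recovery in a much wider range, which includes $s\gg n$. No condition is imposed on an initial estimate, on the Fisher information, or on concavity of the likelihood.

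**Keywords:** hidden Markov models, high-dimensional time series, minimax rate, oracle property.

## 1 Introduction

An MSVAR model describes a time series $Y_t\in\mathbb R^d$ whose intercept, autoregressive (AR) coefficients and noise covariance are selected at each time by a hidden Markov chain $S_t\in\{1,\dots,M\}$. Such models are used for business cycles (Krolzig, 1997) and for weather regimes (Monbet and Ailliot, 2017).

The number $K$ of parameters grows like $d^2$, which calls for regularization. Chavez-Martinez et al. (2023) penalize the AR coefficients together with either the covariance or the precision matrices. Their Theorem 1 shows that the penalized conditional likelihood has a $\sqrt n$-consistent local maximizer that estimates the zero parameters as zero. The proof follows Fan and Li (2001) and uses the limit theory of Douc et al. (2004). It keeps $d$ fixed and does not say which local maximizer is the good one. The authors leave growing dimension open.

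For a single regime, estimation with $d\gg n$ is well understood (Basu and Michailidis, 2015; Kock and Callot, 2015). Less is known with hidden regimes. Maung (2021) proves an oracle property with $s=o(n^{1/4})$ active parameters and $K=o(n)$, assuming local concavity of the likelihood and eigenvalue bounds for its Hessian. Li et al. (2022) allow $d\gg n$ when the noise covariance is a common multiple of the identity. They analyze an EM algorithm started in a ball on which the population EM map is assumed to contract. Pham et al. (2026) obtain separation-dependent rates for the global maximum likelihood estimator in Gaussian hidden Markov models, with a known common covariance and no autoregression.

In this work, we analyze the global maximizer, with unknown regime-specific covariance or precision matrices. We show that it attains the minimax rate, with no requirement that $s$ be smaller than $n$. For signals of fixed size, it has the oracle property when $s^2\log d$ is small compared with $n\Delta^2$ and $s\log d$ is small compared with $n$, where $\Delta$ is the distance between regimes. A refitted version recovers the support far beyond that range. The regimes may overlap heavily, since we only ask that $\Delta$ exceed an arbitrary positive constant.

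The main tool is a dimension-free form of strong identifiability (Chen, 1995) for Gaussian densities multiplied by polynomials. Its proof combines the annihilating differential operators of Liu and Moitra (2020) with the Gaussian rotation argument of Kane (2011). Related dimension-free identifiability results appear in Liu and Moitra (2020, 2021) and Bakshi et al. (2022). We pass from a grid to the whole parameter space by the method of Barron and Cover (1991) and the randomized rounding of Chatterjee and Barron (2014). Dependence is handled by a small-ball argument in the spirit of Simchowitz et al. (2018). The refitting step uses higher-order orthogonality (Mackey et al., 2018; Bonhomme et al., 2024) and a criterion of Dantzig type (Candès and Tao, 2007).

Section 2 defines the model, Section 3 describes the estimator and the results, and Section 4 discusses their limits. Formal statements and proofs are in the Supplement that follows the references.

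## 2 Sparse MSVAR models

Fix the number of regimes $M\ge2$ and the AR-order $p\ge1$. Put $X_t=(Y_{t-1}^\top,\dots,Y_{t-p}^\top)^\top$ and $Z_t=(1,X_t^\top)^\top$. We observe $X_1$ and
$$Y_t=B_{S_t}Z_t+\Sigma_{S_t}^{1/2}\zeta_t,\qquad t=1,\dots,n,$$
where $B_m=[\nu_m,A_m]$ consists of an intercept and a $d\times pd$ matrix of AR coefficients. The law of $(S_0,X_1)$ is arbitrary. Given this pair, $(S_t)$ is a Markov chain with transition matrix $P=(\alpha_{ml})$. The $\zeta_t$ are independent $N(0,I)$ vectors, independent of $X_1$ and of the chain.

Let $\Gamma_m$ denote either $\Sigma_m$ for all $m$, or $\Omega_m=\Sigma_m^{-1}$ for all $m$. The vector $\theta\in\mathbb R^K$ lists the entries of the $B_m$, the upper triangles of the $\Gamma_m$, and the first $M-1$ columns of $P$. True values carry a star.

**Conditional likelihood:** Let $\phi_{tm}$ be the $N(B_mZ_t,\Sigma_m)$ density. Fix any state $s_0$, let $\pi_1$ be row $s_0$ of $P$, and define
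$$f_t=\sum_m\pi_t(m)\phi_{tm},\qquad \xi_t(m)=\frac{\pi_t(m)\phi_{tm}(Y_t)}{f_t(Y_t)},\qquad \pi_{t+1}=P^\top\xi_t. \tag{1}$$
The conditional log-likelihood is $l_n(\theta)=\sum_{t\le n}\log f_t(Y_t)$.

**Sparsity:** For a constant $b\ge2$ and an integer $1\le k\le pd$, let $\Theta(b)$ be the set of parameters such that, for all $m,l$:

- $\alpha_{ml}\ge1/b$, $\|\nu_m\|_\infty\le b$ and $\|A_m\|_{\rm op}\le b$;
- the eigenvalues of $\Gamma_m$ lie in $[1/b,b]$;
- each row and each column of $A_m$ and of $\Gamma_m$ has at most $k$ nonzero entries.

The last constraint is void for $k=pd$. Let $\mathcal P$ index the penalized coordinates, namely the AR coefficients and the off-diagonal entries of the $\Gamma_m$. The active set $\mathcal A$ consists of all unpenalized coordinates and those $j\in\mathcal P$ with $\theta_j^\star\neq0$. We write
$$s=|\mathcal A|,\qquad \theta_{\min}=\min_{j\in\mathcal A\cap\mathcal P}|\theta^\star_j|,\qquad L=\log(2d).$$

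**Loss:** Write $\vartheta_m=(B_m,\Gamma_m)$, with norm $\|\vartheta\|^2=\|B\|_F^2+\|\Gamma\|_F^2$, and let $\Delta=\min_{m\ne l}\|\vartheta^\star_m-\vartheta^\star_l\|$. We measure error by
$$\rho^2(\theta)=\min_\sigma\Big\{\sum_m\|\vartheta_{\sigma(m)}-\vartheta_m^\star\|^2+\sum_{m,l}(\alpha_{\sigma(m)\sigma(l)}-\alpha^\star_{ml})^2\Big\},$$
where $\sigma$ ranges over all maps of $\{1,\dots,M\}$ into itself. If $\rho(\theta)<\Delta/2$, the triangle inequality forces the minimizing $\sigma$ to be a permutation. After relabeling $\theta^\star$, we then have $\|\theta-\theta^\star\|\le\rho(\theta)\le \sqrt M\,\|\theta-\theta^\star\|$.

## 3 Maximum penalized likelihood estimation

By a maximum penalized likelihood estimate (MPLE) we mean any
$$\widehat\theta\in\arg\max_{\theta\in\Theta(b)}\Big\{\tfrac1n l_n(\theta)-R(\theta)\Big\},\qquad R(\theta)=\sum_{j\in\mathcal P}r_\lambda(\theta_j).$$
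This is the criterion of Chavez-Martinez et al. (2023), maximized over $\Theta(b)$. Our main examples of $r_\lambda$ are SCAD (Fan and Li, 2001) and MCP (Zhang, 2010). Throughout, $k^2L/n$ is assumed to be small.

### 3.1 Estimation error

Theorem 1 shows that, for $\lambda$ a large multiple of $\sqrt{L/n}$, every MPLE satisfies
$$\rho^2(\widehat\theta)\le C\,\frac{s\log(2d)}{n}\tag{2}$$
with high probability. For bounded $k$, the dimension may be as large as $e^{cn}$. All regimes are matched one to one as soon as $n\Delta^2\ge CsL$. When $\Delta^2$ is of order $s$, this condition is just $n\ge C\log(2d)$. Theorem 4 shows that (2) cannot be improved, even by an estimator that observes the regimes.

### 3.2 Sparsity recovery

Theorem 2 shows that every MPLE has exactly the true zero pattern when
$$C\sqrt{sL/n}\le\lambda\le c\min\{1,\theta_{\min},\Delta/\sqrt s\}.$$
It is then an oracle maximum likelihood estimator, with squared error of order $s/n$.

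This range requires $s<n$. To go further, Section A1 uses the MPLE to build bounded weights that act as almost unbiased substitutes for the hidden regime indicators. Theorem 3 shows that refitting with these weights gives entrywise error of order $\sqrt{\log(nd)/n}$ for bounded $k$. Its main condition is $n\Delta^2\ge n^\gamma s\log^2(2nd)$, for any fixed $\gamma>0$. Thresholding then recovers the support.

## 4 Conclusion

Consistency and sparsity in MSVAR models hold for the global maximizer, in finite samples and in high dimensions. Several limits remain. We take $M$ as known, and we bound the transition probabilities and the separation away from zero. The constants are not explicit, and the adaptive LASSO is not covered. The results are statistical: we do not show that the EM algorithm finds a global maximizer, and we make no claim about the cost of the refitting step.

## References

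Bakshi, A., Diakonikolas, I., Jia, H., Kane, D. M., Kothari, P. K. and Vempala, S. S. (2022). Robustly learning mixtures of $k$ arbitrary Gaussians. *STOC*; arXiv:2012.02119.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37:1034–1054.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics*, 43:1535–1567.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Candès, E. and Tao, T. (2007). The Dantzig selector. *The Annals of Statistics*, 35:2313–2351.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248.

Chatterjee, S. and Barron, A. (2014). Information theoretic validity of penalized likelihood. arXiv:1401.6714.

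Chavez-Martinez, G., Agarwal, A., Khalili, A. and Ahmed, S. E. (2023). Penalized estimation of sparse Markov regime-switching vector auto-regressive models. *Technometrics*, 65:553–563.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *The Annals of Statistics*, 23:221–233.

Douc, R., Moulines, E. and Rydén, T. (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *The Annals of Statistics*, 32:2254–2304.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96:1348–1360.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kane, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity*, 20:389–412.

Kock, A. B. and Callot, L. (2015). Oracle inequalities for high dimensional vector autoregressions. *Journal of Econometrics*, 186:325–344.

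Krolzig, H.-M. (1997). *Markov-Switching Vector Autoregressions*. Springer.

Li, X., Safikhani, A. and Shojaie, A. (2022). Estimation of high-dimensional Markov-switching VAR models with an approximate EM algorithm. arXiv:2210.07456.

Liu, A. and Moitra, A. (2020). Settling the robust learnability of mixtures of Gaussians. arXiv:2011.03622.

Liu, A. and Moitra, A. (2021). Learning GMMs with nearly optimal robustness guarantees. arXiv:2104.09665.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*; arXiv:1711.00342.

Maung, K. (2021). Estimating high-dimensional Markov-switching VARs. arXiv:2107.12552.

Monbet, V. and Ailliot, P. (2017). Sparse vector Markov switching autoregressive models. *Computational Statistics & Data Analysis*, 108:40–51.

Pham, T., Le, D., Rinaldo, A. and Ho, N. (2026). The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680.

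Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing. *COLT*, 439–473.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics*, 38:894–942.

---

# Supplement

Positive constants $c,C$ may change from line to line. They depend only on $(M,p,b)$, and also on $\gamma$ where it appears. We write $u\asymp v$ for $cv\le u\le Cv$.

A Gaussian density is *regular* if its covariance has eigenvalues in $[1/(2b),2b]$. For regular densities with means $\mu,\mu'$, and for a polynomial $q$, put
$$D(\phi,\phi')^2=\|\mu-\mu'\|^2+\|\Gamma-\Gamma'\|_F^2,\qquad \|q\|_\phi^2=\int q^2\phi .$$

Let $\mathcal F_t=\sigma(X_1,Y_1,\dots,Y_t)$, and let $\mathcal H_t$ be generated by $\mathcal F_t$ and the whole regime path. The quantities $f_t^\star,\pi^\star_t,\xi_t^\star$ are given by (1) at $\theta^\star$, started from the true law $\pi_1^\star$ of $S_1$ given $X_1$. Thus $f^\star_t$ is the true density of $Y_t$ given $\mathcal F_{t-1}$, and $\pi^\star_t(m)\ge1/b$.

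## A1 Methodology details

The refitting step uses $2n$ observations and a number $\gamma\in(0,1)$. Sums in this section run over $n<t\le2n$.

1. Compute an MPLE from the first $n$ observations, with $\lambda=C_1\sqrt{L/n}$ and $C_1$ as in Theorem 1. Let $\widehat\Delta$ be its separation and $\widehat\phi_{tl}$ its regime densities. Set $g_t=1$ if $\widehat\Delta\ge1/(2b)$ and $D(\widehat\phi_{tl},\widehat\phi_{tl'})\ge c_1\widehat\Delta$ for all $l\ne l'$. Otherwise set $g_t=0$.

2. If $g_t=0$, put $w_{tm}=0$. If $g_t=1$ and $\widehat\Delta\ge n^{\gamma/4}$, let $w_{tm}(y)$ indicate that $m$ is the first maximizer of $l\mapsto\widehat\phi_{tl}(y)$. In the remaining case, choose $w_{tm}$ with $|w_{tm}|\le C$ and
$$\int (w_{tm}-\mathbb 1_{\{l=m\}})\,q\,\widehat\phi_{tl}=0\quad\text{for all $l$ and all polynomials $q$ of degree}\le2\lceil4/\gamma\rceil. \tag{A1}$$
Put $W_{tm}=w_{tm}(Y_t)$.

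3. Let row $i$ of $\widetilde B_m$ minimize $\|\sum_tW_{tm}Z_t(Y_{ti}-\beta^\top Z_t)\|_\infty$ over vectors $\beta$ with at most $k$ nonzero AR coefficients.

4. Among the covariance matrices allowed in $\Theta(b)$, let $\widetilde\Sigma_m$ be closest in the entrywise maximum norm to
$$\sum_tW_{tm}(Y_t-\widetilde B_mZ_t)(Y_t-\widetilde B_mZ_t)^\top\Big/\sum_tW_{tm}.$$
Choose it arbitrarily if the denominator vanishes, and put $\widetilde\Omega_m=\widetilde\Sigma_m^{-1}$.

The proof of Theorem 3 fixes $c_1$ and shows that the weights in (A1) exist.

## A2 Theoretical results

**Assumption 1.** $\theta^\star\in\Theta(b)$ and $\Delta\ge1/b$.

**Assumption 2.** $k^2L\le c_0n$, for a sufficiently small constant $c_0$.

**Assumption 3.** The function $r_\lambda$ is continuous, even, nondecreasing on $[0,\infty)$ and constant on $[b\lambda,\infty)$. Moreover, $r_\lambda(0)=0$ and $b^{-1}\lambda\min(|z|,\lambda)\le r_\lambda(z)\le b\lambda^2$.

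Assumption 2 makes $n$ larger than any prescribed constant, which we use without comment. SCAD and MCP satisfy Assumption 3 for large $b$. The proofs also allow different such functions on different coordinates.

Stationarity is not needed. Our bounds hold on the event
$$\mathcal G=\Big\{\sum_{t\le n}(u^\top X_t)^2\le bn\|u\|^2\ \text{ for all $u$ with at most $2k$ nonzero entries}\Big\}.$$
For the refitting step, put $L_1=\log(2nd)$ and let $\mathcal G^+$ be the event on which both of the following hold:

- the inequalities defining $\mathcal G$ hold with the sum over $t\le2n$;
- every coordinate $U_t$ of $Z_t$ or of some $B_m^\star Z_t$ satisfies $\max_{t\le2n}U_t^2\le bL_1$ and $\sum_{t\le2n}U_t^4\le bn$.

Both events are likely for stable processes.

**Proposition 1.** *Let the process be stationary or start at $X_1=0$. Suppose that, for some $b_0>1$:*

- *every product of $j$ true companion matrices has operator norm at most $b_0(1-1/b_0)^j$;*
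- *$\|\Sigma_m^\star\|_{\rm op}\le b_0$ and $\|\nu^\star_m\|_\infty\le b_0$;*
- *given the regime path, any $2k$ coordinates of the mean of $X_t$ have Euclidean norm at most $b_0$.*

*If $b$ is large in terms of $b_0$ and Assumption 2 holds, then $\mathbb P(\mathcal G)\ge1-e^{-n}$. If also $L_1^3\le c_0n$, then $\mathbb P(\mathcal G^+)\ge1-C/(nd)$.*

*Proof.* Condition on the regime path and expand $X_t$ as a moving average. As a linear map of the noise sequence, the term at lag $j$ has norm at most $b_0^{3/2}(1-1/b_0)^j$. Hence, for a $2k$-sparse unit vector $u$, the Gaussian vector $(u^\top X_t)_{t\le2n}$ has bounded means and a covariance of bounded operator norm.

By Gaussian concentration, its $\ell_2$, $\ell_4$ and $\ell_\infty$ norms exceed $C\sqrt n$, $Cn^{1/4}$ and $C\sqrt{L_1}$ with probabilities at most $e^{-2n}$, $e^{-\sqrt n}$ and $e^{-2L_1}$, respectively. Here $C$ depends only on $b_0$. Apply the first bound on $1/2$-nets of the sparse unit spheres, which have at most $e^{CkL}\le e^n$ points in total. Apply the other two to the $O(d)$ sequences $U_t$. □

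The condition on the means holds, for example, if the intercepts have bounded Euclidean norm. It also holds if $k$ and the entries of the means are bounded. We next record two published facts.

**Proposition 2.** *Let $q\neq0$ be a polynomial of degree at most $a$, where $a\ge1$, and let $Y$ have a Gaussian density $\phi$ in any dimension.*

*(i) (Janson, 1997, Theorem 5.10) For $j\ge2$, $(\mathbb E|q(Y)|^j)^{1/j}\le(j-1)^{a/2}\|q\|_\phi$.*

*(ii) (Carbery and Wright, 2001, Theorem 8) For $\varepsilon>0$, $\mathbb P(|q(Y)|\le\varepsilon\|q\|_\phi)\le Ca\varepsilon^{1/a}$, with $C$ absolute.*

### A2.1 Estimation error

For $x>0$, put $\delta_n^2=(sL+x)/n$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $\lambda\ge C_1\sqrt{L/n}$, for a sufficiently large constant $C_1$. With probability at least $\mathbb P(\mathcal G)-Ce^{-cn}-Ce^{-x}$, every MPLE satisfies*
$$\rho^2(\widehat\theta)\le C\,(s\lambda^2+x/n).$$
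*The same holds for the LASSO penalty $r_\lambda(z)=\lambda|z|$, provided that $R(\theta^\star)+\delta_n^2\le c\Delta^2$.*

*Proof.* We use seven lemmas. Lemmas 1–3 concern Gaussian mixtures. Lemmas 4 and 5 bound the likelihood ratio at one parameter, and Lemmas 6 and 7 make that bound uniform.

**Lemma 1.** *Let $\phi,\phi'$ be regular, $D=D(\phi,\phi')$ and $\psi=\log(\phi'/\phi)$.*

*(i) Each of $-\mathbb E_\phi\psi$, $\operatorname{Var}_\phi\psi$ and $-\log\int\sqrt{\phi\phi'}$ is $\asymp D^2$.*

*(ii) If $D\le1$, $\deg q\le2$ and $a\ge1$, then $\|q\|_{\phi'}\asymp\|q\|_\phi$ and*
$$\int|q|\,\Big|\phi'-\phi\sum_{j<a}\psi^j/j!\Big|\le C_aD^a\|q\|_\phi .$$

*Proof.* After an affine change of variables, $\phi=N(0,I)$ and $\phi'=N(v,\operatorname{diag}(\tau_i))$, where $\tau_i\asymp1$ and $D^2\asymp\sum_i\{v_i^2+(\tau_i-1)^2\}$. The quantities in (i) are the sums over $i$ of
$$\frac12\Big(\frac{1+v_i^2}{\tau_i}-1+\log\tau_i\Big),\qquad \frac{(\tau_i-1)^2+2v_i^2}{2\tau_i^2},\qquad \frac{v_i^2}{4(1+\tau_i)}+\frac12\log\frac{1+\tau_i}{2\sqrt{\tau_i}}.$$
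Each of these is $\asymp v_i^2+(\tau_i-1)^2$.

For (ii), write $q(y)=q_0+g^\top y+y^\top Hy-\operatorname{tr}H$ with $H$ symmetric. Then $\|q\|_\phi^2=q_0^2+\|g\|^2+2\|H\|_F^2$. Under $\phi'$, the mean of $q$ is $q_0+g^\top v+v^\top Hv+\sum_iH_{ii}(\tau_i-1)$, and its variance is at most $C(\|g+2Hv\|^2+\|H\|_F^2)$. So $\|q\|_{\phi'}\le C\|q\|_\phi$, and the converse follows by symmetry.

By Taylor's formula, the integrand in (ii) is at most $|q||\psi|^a(\phi+\phi')$. By (i), $\psi$ has $L^2$ norm at most $CD$ under both densities. The Cauchy–Schwarz inequality and Proposition 2(i) finish the proof. □

**Lemma 2.** *Let $\phi_1,\dots,\phi_{m_0}$ be Gaussian densities and $\psi_j=\log(\phi_j/\phi_1)$. Suppose that $\operatorname{Var}_{\phi_1}\psi_j\ge\delta^2>0$ for $j\ge2$. Then all real polynomials $q_j$ of degree at most $a$ satisfy*
$$\int\Big|\sum_jq_j\phi_j\Big|\ge\kappa\|q_1\|_{\phi_1},$$
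*where $\kappa>0$ depends only on $(m_0,a,\delta)$.*

*Proof.* Constants in this proof depend only on $(m_0,a,\delta)$. We may take $\phi_1$ standard and $q_1\ne0$. Let $Y,Y'$ be independent standard Gaussian vectors, and define on the circle
$$y(\omega)=Y\cos\omega+Y'\sin\omega,\qquad Q_j=q_j\circ y,\qquad g_j=\psi_j\circ y,\qquad F=\sum_jQ_je^{g_j}.$$
The $Q_j$ and $g_j$ are trigonometric polynomials of degrees at most $a$ and $2$, and $g_1=0$. Each $y(\omega)$ is standard Gaussian. So the integral in the lemma equals $\mathbb E\|F\|_1$, where the circle carries the uniform probability measure.

Apply Proposition 2(ii) to $q_1(Y)$ and to $\psi_j(Y)-\psi_j(Y')=g_j(0)-g_j(\pi/2)$. With probability at least $1/2$,
$$\|Q_1\|_\infty\ge c\|q_1\|_{\phi_1}\qquad\text{and}\qquad\|g_j'\|_\infty\ge c\quad(j\ge2).$$
It suffices to show that $\|F\|_1\ge c\|Q_1\|_\infty$ on this event.

For $j\ge2$ and an integer $z$, let $T_{j,z}=\partial_\omega-g_j'-\mathrm iz$. Then
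$$T_{j,z}(Qe^{g_l})=\{Q'+(g_l'-g_j'-\mathrm iz)Q\}e^{g_l}.$$
The degree of the factor in front of $e^{g_l}$ increases by at most two. For $l=j$, the operator removes frequency $z$ from $Q$ and creates no new frequency. We can therefore eliminate the terms $j=2,\dots,m_0$ one after another. This gives a product $\mathcal T$ of boundedly many operators $T_{j,z}$, with bounded $|z|$, such that $\mathcal TF=\mathcal TQ_1$.

On complex trigonometric polynomials of bounded degree, $T_{j,z}$ and its formal adjoint have norm at most $C\|g'_j\|_\infty$. We claim that also
$$\|T_{j,z}Q\|_\infty\ge c\|g_j'\|_\infty\|Q\|_\infty .$$
Indeed, $T_{j,z}/\|g_j'\|_\infty=\beta(\partial_\omega-\mathrm iz)-v$. Here $0\le\beta\le C$, and $v$ is real, with mean zero, norm one and degree at most two. The triples $(\beta,v,Q)$ with these properties and $\|Q\|_\infty=1$ form a compact set. On this set, $\beta(Q'-\mathrm izQ)-vQ$ is never the zero function, because the top frequency of $vQ$ exceeds that of $Q$. The claim follows.

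Let $\Pi$ be the product of the numbers $\|g_j'\|_\infty$ over the factors of $\mathcal T$. Equivalence of norms in bounded degree and integration by parts give
$$c\Pi^2\|Q_1\|_\infty^2\le\|\mathcal TQ_1\|_2^2=\langle F,\mathcal T^*\mathcal TQ_1\rangle\le C\Pi^2\|F\|_1\|Q_1\|_\infty .$$
Dividing by $\Pi^2\|Q_1\|_\infty$ completes the proof. □

**Lemma 3.** *Let $f^\star=\sum_m\pi_m^\star\phi_m^\star$ and $f=\sum_m\pi_m\phi_m$ be mixtures of $M$ regular densities. Suppose that $\pi^\star_m\ge1/b$, and that $D(\phi^\star_m,\phi^\star_l)\ge\delta$ for $l\ne m$.*

*(i) $\|f-f^\star\|_1\ge c_\delta\min\{1,\max_m\min_lD(\phi_m^\star,\phi_l)\}$.*

*(ii) If also $D(\phi_m^\star,\phi_l)\ge\delta$ for $l\ne m$, then $\|f-f^\star\|_1\ge c_\delta\sum_m\|\pi_m\phi_m-\pi_m^\star\phi_m^\star\|_1$.*

*Proof.* Let $\delta_0\le\min(1,\delta/3)$ be a small constant. If some $\phi^\star_m$ is at distance at least $\delta_0$ from every $\phi_l$, apply Lemma 2 to all $2M$ densities, with $\phi^\star_m$ first. It gives $\|f-f^\star\|_1\ge\kappa/b$, and both claims follow.

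Otherwise, we can label the $\phi_l$ so that $D_m=D(\phi_m^\star,\phi_m)<\delta_0$ for all $m$. In case (ii), this is the given labeling. Let $q_m$ be $\log(\phi_m/\phi^\star_m)$, centered under $\phi_m^\star$. Lemma 1 gives $\|q_m\|_{\phi^\star_m}\asymp D_m$ and $\|\phi_m-(1+q_m)\phi_m^\star\|_1\le CD_m^2$.

Apply Lemma 2 to $\sum_m(\pi_m-\pi_m^\star+\pi_mq_m)\phi_m^\star$, with each index first in turn. We obtain
$$\|f-f^\star\|_1\ge c_\delta E-C\sum_m\pi_mD_m^2,\qquad E=\sum_m\big(|\pi_m-\pi_m^\star|+\pi_mD_m\big),$$
where $c_\delta$ does not depend on $\delta_0$. For small $\delta_0$, the right side is at least $c_\delta E/2$. Finally, $E\ge\sum_m\pi^\star_mD_m$ gives (i), and $\|\phi_m-\phi_m^\star\|_1\le CD_m$ gives (ii). □

The next lemma shows that distinct regimes have distinct conditional laws most of the time. Put
$$D_t(\vartheta,\vartheta')^2=\|(B-B')Z_t\|^2+\|\Gamma-\Gamma'\|_F^2.$$

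**Lemma 4.** *Let $\varepsilon\in(0,1)$ and $n\ge2p/\varepsilon$. Let $B=[\nu,A]$ have any number of rows, where $\|A\|_{\rm op}\le4b$ and each row of $A$ is $2k$-sparse. On $\mathcal G$, outside an event of probability at most $\exp\{-c_\varepsilon n(1+\|B\|_F^2)\}$,*
$$\|BZ_t\|\ge c_\varepsilon\|B\|_F\quad\text{for all but at most $\varepsilon n$ times }t\le n.$$
*Likewise, let $\vartheta,\vartheta'$ be regimes allowed in $\Theta(2b)$. On $\mathcal G$, outside probability $\exp\{-c_\varepsilon n(1+\|\vartheta-\vartheta'\|^2)\}$, we have $D_t(\vartheta,\vartheta')\ge c_\varepsilon\|\vartheta-\vartheta'\|$ for all but at most $\varepsilon n$ times.*

*Proof.* On $\mathcal G$, $\sum_t\|AX_t\|^2\le bn\|A\|_F^2$. If $\|\nu\|^2\ge(4b/\varepsilon)\|A\|_F^2$, then $\|AX_t\|>\|\nu\|/2$ at most $\varepsilon n$ times, which proves the claim. So assume the opposite, in which case $A\neq0$ and $\|A\|_F\ge c_\varepsilon\|B\|_F$.

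For $t>p$, the vector $X_t$ is Gaussian given $\mathcal H_{t-p-1}$, with covariance at least $cI$. This is because a block triangular matrix of norm at most $1+pb$ maps it to the last $p$ innovations, up to a known shift.

Let $\varrho=\|A\|_F^2/\|A\|_{\rm op}^2$, so that $\varrho\ge1$ and $\varrho\ge c_\varepsilon(1+\|B\|_F^2)$. For $w>0$, the Gaussian Laplace transform and concavity of the logarithm give
$$\mathbb E\big[e^{-w\|BZ_t\|^2/\|A\|^2_{\rm op}}\mid\mathcal H_{t-p-1}\big]\le\det\big(I+2cwAA^\top/\|A\|_{\rm op}^2\big)^{-1/2}\le(1+2cw)^{-\varrho/2}.$$
Hence the event $\{\|BZ_t\|^2\le\|A\|_F^2/w\}$ has conditional probability at most $\beta^\varrho$, where $\beta=e(1+2cw)^{-1/2}$. This event belongs to $\mathcal H_{t-1}$.

If it occurs more than $\varepsilon n$ times, it occurs at least $\varepsilon n/(2p)$ times among the $t>p$ in one residue class modulo $p$. By successive conditioning and a union bound over sets of times, this has probability at most $2^n\beta^{\varrho\varepsilon n/(2p)}$. For large $w$, this is at most $e^{-n\varrho}$.

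The claim about regimes is immediate if $\|\Gamma-\Gamma'\|_F\ge\|B-B'\|_F$. Otherwise, apply the first claim to $B-B'$. □

Let $\mathcal G_0$ be the part of $\mathcal G$ on which every regime is visited at least $n/(2b)$ times. The Azuma–Hoeffding inequality gives $\mathbb P(\mathcal G\setminus\mathcal G_0)\le Me^{-cn}$. Put
$$\Lambda(\theta)=l_n(\theta)-\sum_{t\le n}\log f_t^\star(Y_t).$$

**Lemma 5.** *There is a constant $c_*>0$ such that every $\theta\in\Theta(2b)$ satisfies*
$$\mathbb E\big[e^{\Lambda(\theta)/2}\mathbb 1_{\mathcal G_0}\big]\le Ce^{-c_*n\rho^2(\theta)}.$$

*Proof.* Since $\mathbb Ee^{\Lambda}=1$, an event of probability $\beta$ contributes at most $\sqrt\beta$ to the expectation. Let $\rho_0=\max_m\min_l\|\vartheta_m^\star-\vartheta_l\|$, so that $\rho^2\le M\rho_0^2+M^2$.

*Step 1: distant parameters.* We have $f_t/f_t^\star\le b\sum_l\phi_{tl}/\phi^\star_{t,S_t}$. Given $\mathcal H_{t-1}$, the density of $Y_t$ is $\phi^\star_{t,S_t}$. Lemma 1(i) and successive conditioning therefore give
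$$\mathbb E\exp\Big\{\Lambda/2+c\sum_t\min_lD_t(\vartheta^\star_{S_t},\vartheta_l)^2\Big\}\le(M\sqrt b)^n .$$
Take $m$ attaining $\rho_0$, and apply Lemma 4 to each pair $(\vartheta_m^\star,\vartheta_l)$ with $\varepsilon=1/(4bM)$. On $\mathcal G_0$, the sum in the exponent is at least $cn\rho_0^2$, outside probability $Me^{-cn\rho_0^2}$. This proves the lemma when $\rho_0$ exceeds a large constant. From now on, $\rho\le C$.

*Step 2: regime parameters.* Let $H_t=\|f_t-f_t^\star\|_1$. Since $\int\sqrt{f_tf_t^\star}\le e^{-H_t^2/8}$, we have $\mathbb E\exp(\Lambda/2+\sum_tH_t^2/8)\le1$. It is thus enough to show that
$$\sum_tH_t^2\ge cn\rho^2\quad\text{on }\mathcal G,\text{ outside probability }Ce^{-cn}.\tag{A2}$$

Call $t$ *$\varepsilon$-good* if $D_t(\vartheta,\vartheta')\ge c_\varepsilon\|\vartheta-\vartheta'\|$ for all pairs among the $2M$ regimes of $\theta$ and $\theta^\star$. This event belongs to $\mathcal F_{t-1}$. By Lemma 4, we can choose $c_\varepsilon$ so that, on $\mathcal G$, all but $\varepsilon n$ times are $\varepsilon$-good, outside probability $Ce^{-c_\varepsilon n}$. We use two fixed values of $\varepsilon$ and discard the exceptional events.

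At $\frac12$-good times, Lemma 3(i) gives $H_t\ge c\rho_0$. So $\sum_tH_t^2\ge cn\rho_0^2$, which proves (A2) if $\rho_0\ge1/(2b)$.

*Step 3: transition probabilities.* If $\rho_0<1/(2b)$, relabel $\theta$, together with $s_0$, so that $\|\vartheta_m-\vartheta_m^\star\|\le\rho_0$ for all $m$. Then $\|\vartheta_l-\vartheta_m^\star\|\ge1/(2b)$ for $l\ne m$. Let $\tau=\max_{m,l}|\alpha_{ml}-\alpha_{ml}^\star|$. As $\rho^2\le M\rho_0^2+M^2\tau^2$, it remains to show that $\sum_tH_t^2\ge cn\tau^2$. Define
$$e_t=\sum_m\|\pi_t(m)\phi_{tm}-\pi_t^\star(m)\phi^\star_{tm}\|_1,\qquad V_t=\|(P-P^\star)^\top\xi_t^\star\|_1\le M\tau .$$
From (1) we get
$$\mathbb E\big[\|\xi_t-\xi_t^\star\|_1\mid\mathcal F_{t-1}\big]\le H_t+e_t\le2e_t$$
and
$$V_t\le\|\pi_{t+1}-\pi^\star_{t+1}\|_1+\|\xi_t-\xi_t^\star\|_1\le e_{t+1}+\|\xi_t-\xi_t^\star\|_1 .$$
At a $\frac12$-good time, Lemma 2 gives
$$\mathbb E[V_t\mid\mathcal F_{t-1}]=\sum_l\int\Big|\sum_m(\alpha_{ml}-\alpha^\star_{ml})\pi_t^\star(m)\phi_{tm}^\star\Big|\ge c\tau .$$
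So, for some constant $c_2>0$, we have $V_t\ge c_2\tau$ with conditional probability at least $2c_2$. By Markov's inequality for $\|\xi_t-\xi_t^\star\|_1$, the $\mathcal F_t$-measurable event
$$c_2\tau\le e_{t+1}+2e_t/c_2\tag{A3}$$
then has conditional probability at least $c_2$.

By the Azuma–Hoeffding inequality, (A3) holds for at least $c_2n/4$ times $t<n$, outside probability $e^{-cn}$. Now take $\varepsilon=c_2/16$. For at least $c_2n/8$ of these times, both $t$ and $t+1$ are $\varepsilon$-good. Lemma 3(ii) turns (A3) into $H_t+H_{t+1}\ge c\tau$ at those times, and (A2) follows. □

We next bound the cost of perturbing a parameter at random. In the covariance case, a small increase of the diagonal keeps this cost free of $d$.

**Lemma 6.** *Fix data in $\mathcal G$ and $\theta\in\Theta(b)$. Let $u$ be a random vector with independent centered coordinates, and let $V_m$ be the symmetric matrix that it adds to $\Gamma_m$. In the precision case, let $v=0$. In the covariance case, let $v$ add to each $\Sigma_m$ a nonrandom diagonal matrix $J_m$ with $4b\,\mathbb E_uV_m^2\preceq J_m\preceq I/(4b)$. If $\theta'=\theta+u+v$ always lies in $\Theta(2b)$, then*
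$$\mathbb E_u\,l_n(\theta')\ge l_n(\theta)-Cn\big(\mathbb E_u\|u\|^2+\|v\|_1\big).$$

Note that $\mathbb E_uV_m^2$ is diagonal, with entries $\sum_j\operatorname{Var}(V_{m,ij})$.

*Proof.* The function $l_n$ is the logarithm of a sum, over regime paths, of exponentials of complete-data log-likelihoods. This operation is convex and increasing. By Jensen's inequality, it suffices to prove the bound for each path.

Transition probabilities stay above $1/(2b)$ and are perturbed by centered variables. So each transition term loses at most $C\mathbb E_u\|u\|^2$ in expectation.

For an emission term, drop the regime index, let $U$ be the perturbation of $B$, and put $y=Y_t-BZ_t$. By independence,
$$\mathbb E_u(y-UZ_t)^\top\Omega'(y-UZ_t)\le y^\top(\mathbb E_u\Omega')y+2b\sum_{i,j}\operatorname{Var}(U_{ij})Z_{tj}^2 .$$
On $\mathcal G$, the last terms add up over times and regimes to at most $Cn\mathbb E_u\|u\|^2$.

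In the precision case, $\mathbb E_u\Omega'=\Omega$, and Taylor's formula gives $\mathbb E_u\log\det\Omega'\ge\log\det\Omega-C\mathbb E_u\|V\|_F^2$.

In the covariance case, put $W=V+J$. The identity $\Omega'=\Omega-\Omega W\Omega+\Omega W\Omega'W\Omega$ gives
$$\mathbb E_u\Omega'\preceq\Omega-\Omega\{J-2b(\mathbb E_uV^2+J^2)\}\Omega\preceq\Omega .$$
By concavity, $\mathbb E_u\log\det\Sigma'\le\log\det\Sigma+b\operatorname{tr}J$. Summing over $t$ proves the lemma in both cases. □

Let $h=\sqrt{L/n}$, and define the effective number of parameters
$$N(\theta)=K-|\mathcal P|+\sum_{j\in\mathcal P}\min(1,|\theta_j|/h).$$

**Lemma 7.** *With probability at least $\mathbb P(\mathcal G)-Ce^{-cn}-Ce^{-x}$, the event $\mathcal G$ occurs and the following hold for every labeling of $\theta^\star$ and every $\theta\in\Theta(b)$.*

*(i) $l_n(\theta)-l_n(\theta^\star)\le-cn\rho^2(\theta)+C\{LN(\theta)+x\}$.*

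*(ii) If $s\le cn$, $\rho(\theta)\le1/(4b)$ and $\theta$ vanishes outside $\mathcal A$, then $l_n(\theta)-l_n(\theta^\star)\le-cn\rho^2(\theta)+C(s+x)$.*

*Proof.* Every row of $P^\star$ dominates $\pi_1^\star/b$. Hence $\Lambda(\theta^\star)\ge-\log b$ for every labeling, and it suffices to bound $\Lambda(\theta)$.

Let $\mathbb L=\Theta(2b)\cap h\mathbb Z^K$. We first show that
$$\sum_{\theta'\in\mathbb L}K^{-\|\theta'\|_0}e^{-c_*n\rho^2(\theta')/2}\le C.\tag{A4}$$
Each coordinate takes at most $C\sqrt n$ values. So the points with $\rho\ge1/(2b)$ contribute at most $e^{-cn}(1+C\sqrt n/K)^K\le C$. At the other points, $\rho$ dominates the Euclidean distance to a relabeling of $\theta^\star$. Since $nh^2\ge\log2$, we have $\sup_y\sum_{z\in h\mathbb Z}e^{-c_*n(z-y)^2/2}\le C$. These points therefore contribute at most $M!\,(1+C/K)^K\le C$.

By Lemma 5 and (A4), the variable
$$\mathbb 1_{\mathcal G_0}\sum_{\theta'\in\mathbb L}K^{-\|\theta'\|_0}\exp\{\Lambda(\theta')/2+c_*n\rho^2(\theta')/2\}$$
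has bounded mean. By Markov's inequality, on $\mathcal G_0$ and outside probability $Ce^{-x}$,
$$\Lambda(\theta')\le-c_*n\rho^2(\theta')+CL\|\theta'\|_0+2x\qquad\text{for all }\theta'\in\mathbb L.\tag{A5}$$

Fix such data and any $\theta\in\Theta(b)$. Round the coordinates independently and without bias to neighboring points of $h\mathbb Z$, leaving grid values unchanged. In the covariance case, add
$$J_{m,ii}=4b\Big\{h^2+\sum_{j\ne i}\operatorname{Var}(V_{m,ij})\Big\}$$
to each diagonal entry before rounding it. Call the result $\theta'=\theta+u+v$, where $u$ is the rounding error.

Zeros are preserved. So the rounding errors of $A_m$ and $\Gamma_m$ have operator norm at most $kh$, and $\|J_m\|_{\rm op}\le4bkh^2$. By Assumption 2, $\theta'\in\mathbb L$ and Lemma 6 applies.

For $j\in\mathcal P$, both $\operatorname{Var}(u_j)/h^2$ and $\mathbb P_u(\theta'_j\ne0)$ are at most $\min(1,|\theta_j|/h)$. Hence
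$$\mathbb E_u\|u\|^2+\|v\|_1\le Ch^2N(\theta),\qquad \mathbb E_u\|\theta'\|_0\le N(\theta).$$
As $\rho$ is Lipschitz, we also have $\mathbb E_u\rho^2(\theta')\ge\rho^2(\theta)/2-Ch^2N(\theta)$. Averaging (A5) over $u$ and applying Lemma 6 proves (i).

For (ii), use mesh $n^{-1/2}$. Keep only the grid points with $\rho<1/(2b)$ that vanish outside the active set of some labeling. The sum in (A4), without the factor $K^{-\|\theta'\|_0}$, is now at most $C^s$. So (A5) holds on this grid with $Cs$ in place of $CL\|\theta'\|_0$. The same rounding moves $\theta$ by at most $C\sqrt{s/n}$, and therefore lands in this grid. Its cost in Lemma 6 is at most $Cs$, which proves (ii). □

We now finish the proof of Theorem 1, working on the event of Lemma 7. Fix any labeling of $\theta^\star$ and split $R=R_{\mathcal A}+R_{\mathcal A^c}$ accordingly. For $\lambda\ge h$, the lower bound on $r_\lambda$ gives
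$$h^2N(\theta)\le h^2s+(bh/\lambda)R_{\mathcal A^c}(\theta).\tag{A6}$$
Combine (A6) with Lemma 7(i) and the optimality of $\widehat\theta$. For large $C_1$, we obtain
$$c\rho^2(\widehat\theta)+\tfrac12R_{\mathcal A^c}(\widehat\theta)\le C\delta_n^2+R_{\mathcal A}(\theta^\star)-R_{\mathcal A}(\widehat\theta).\tag{A7}$$
Under Assumption 3, $R_{\mathcal A}(\theta^\star)\le bs\lambda^2$, and the first claim follows.

The LASSO also satisfies (A6) and (A7). Its additional hypothesis gives $\rho(\widehat\theta)<\Delta/2$. For the labeling that attains $\rho(\widehat\theta)$, the last difference in (A7) is then at most $\lambda\sqrt s\,\rho(\widehat\theta)$. Solving the resulting quadratic inequality proves the second claim. □

Under Assumption 3, the proof uses only that the penalized likelihood at $\widehat\theta$ is at least its value at $\theta^\star$. The bound therefore also applies to any EM output in $\Theta(b)$ with that property.

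### A2.2 Oracle property

**Theorem 2.** *Suppose that Assumptions 1–3 hold, that $\theta^\star\in\Theta(b/2)$, and that*
$$C_2\delta_n\le\lambda\le c_3\min\{1,\theta_{\min},\Delta/\sqrt s\},$$
*for a sufficiently large constant $C_2$ and a sufficiently small constant $c_3$. With probability at least $\mathbb P(\mathcal G)-Ce^{-cn}-Ce^{-x}$, every MPLE satisfies the following, after relabeling $\theta^\star$:*

*(i) for every $j\in\mathcal P$, $\widehat\theta_j$ has the same sign as $\theta_j^\star$, and vanishes exactly when $\theta^\star_j$ does;*

*(ii) $\widehat\theta$ maximizes the unpenalized likelihood over $\{\theta\in\Theta(b):\theta_{\mathcal A^c}=0\}$;*

*(iii) $\|\widehat\theta-\theta^\star\|^2\le C(s+x)/n$.*

*Proof.* Work on the event of Lemma 7 and write $\rho=\rho(\widehat\theta)$. Theorem 1 gives $\rho^2\le Cs\lambda^2<\Delta^2/4$, so we can use the labeling that attains $\rho$.

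Only coordinates with $|\widehat\theta_j|<b\lambda\le\theta_{\min}/2$ contribute to $R_{\mathcal A}(\theta^\star)-R_{\mathcal A}(\widehat\theta)$. There are at most $4\rho^2/\theta_{\min}^2$ of them, so this difference is at most $4bc_3^2\rho^2$. For small $c_3$, (A6) and (A7) yield
$$\rho\le C\delta_n,\qquad LN(\widehat\theta)\le Cn\delta_n^2,\tag{A8}$$
with $C$ independent of $C_2$. Thus every $j\in\mathcal A\cap\mathcal P$ has the correct sign and satisfies $|\widehat\theta_j|\ge b\lambda$. In particular $R(\widehat\theta)\ge R(\theta^\star)$, and so $l_n(\widehat\theta)\ge l_n(\theta^\star)$.

Suppose that $z=|\widehat\theta_j|>0$ for some $j\notin\mathcal A$. By (A8), $z\le C\delta_n\le\lambda$. Perturb this coordinate as follows: set it to zero with probability $\delta_n/(\delta_n+z)$, and otherwise move it away from zero by $\delta_n$. The perturbation is centered, with variance $\delta_nz$. In the covariance case, also add $J_m=4b\,\mathbb E_uV_m^2$.

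Call the two outcomes $\theta^-$ and $\theta^+$. They have no new nonzero entries and lie within $C\delta_n$ of $\theta^\star\in\Theta(b/2)$. Hence they belong to $\Theta(b)$, and Lemma 6 gives
$$\frac{\delta_n\,l_n(\theta^-)+z\,l_n(\theta^+)}{\delta_n+z}\ge l_n(\widehat\theta)-Cn\delta_nz .$$
Diagonal entries are not penalized, so optimality gives $l_n(\theta^-)\le l_n(\widehat\theta)-n\lambda z/b$. It follows that
$$l_n(\theta^+)-l_n(\theta^\star)\ge n\lambda\delta_n/b-Cn\delta_n^2 .$$
Since $N(\theta^+)\le N(\widehat\theta)+1$, Lemma 7(i) and (A8) bound the left side by $Cn\delta_n^2$. This is a contradiction for large $C_2$, which proves (i).

Every $\theta$ that vanishes outside $\mathcal A$ has $R(\theta)\le R(\widehat\theta)$, which gives (ii). Finally, (iii) follows from Lemma 7(ii) and $l_n(\widehat\theta)\ge l_n(\theta^\star)$. □

To compare with Theorem 1 of Chavez-Martinez et al. (2023), fix $d$ and take $k=pd$. Consider a stationary ergodic model with finite second moments, distinct regimes and positive transition probabilities. For large $b$, the assumptions on $\theta^\star$ hold and $\mathbb P(\mathcal G)\to1$. If $\lambda\to0$ and $\sqrt n\lambda\to\infty$, Theorem 2 eventually applies for each fixed $x$. For SCAD and MCP, both conclusions of their theorem therefore hold for every global maximizer.

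### A2.3 Entrywise error after refitting

**Theorem 3.** *Fix $\gamma\in(0,1)$ and put $\eta=\sqrt{L_1/n}$. Suppose that Assumptions 1–3 hold and that*
$$k^2L_1+L_1^3\le cn,\qquad ksL_1^2\le n^{1-\gamma}\Delta^2,$$
*with $c$ sufficiently small. With probability at least $\mathbb P(\mathcal G^+)-C/(nd)$, the estimator of Section A1 satisfies, after relabeling and for all $m$,*
$$\max_i\|(\widetilde B_m-B_m^\star)_{i\cdot}\|\le C\sqrt k\,\eta,\qquad\|\widetilde\Sigma_m-\Sigma_m^\star\|_{\max}\le C\eta,\qquad\|\widetilde\Omega_m-\Omega_m^\star\|_{\max}\le Ck\eta .$$
*In particular, hard thresholding at $Ck\eta$ recovers the zero pattern whenever $\theta_{\min}>2Ck\eta$.*

*Proof.* We work on $\mathcal G^+$ and discard events of probability $O(e^{-L_1})$. Sums run over $n<t\le2n$.

*Step 1: the first-stage estimate.* Theorem 1 with $x=L_1$ gives $\rho^2(\widehat\theta)\le CsL_1/n\le Cn^{-\gamma}\Delta^2$. So the regimes are matched by a permutation, which we take to be the identity, and $\Delta/2\le\widehat\Delta\le2\Delta$. Row sparsity and $\|Z_t\|_\infty^2\le bL_1$ give
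$$D(\widehat\phi_{tl},\phi_{tl}^\star)\le C\sqrt{kL_1}\,\rho(\widehat\theta)\le Cn^{-\gamma/2}\widehat\Delta.\tag{A9}$$
Given $\mathcal F_n$, the second half of the sample follows the model of Section 2, so Lemma 4 applies to it conditionally. We can therefore fix $c_1$ so that $g_t=1$ for at least $3n/4$ times.

*Step 2: the weights.* We claim that, whenever $g_t=1$ and $\deg q\le2$,
$$\Big|\int(w_{tm}-\mathbb 1_{\{l=m\}})\,q\,\phi^\star_{tl}\Big|\le\frac Cn\|q\|_{\phi^\star_{tl}}\qquad\text{for all }m,l.\tag{A10}$$

First let $\widehat\Delta\ge n^{\gamma/4}$. For $l'\ne l$, put $D=D(\widehat\phi_{tl},\widehat\phi_{tl'})\ge c_1\widehat\Delta$. By Lemma 1(i) and (A9), the quadratic $\log(\widehat\phi_{tl}/\widehat\phi_{tl'})$ has mean at least $cD^2$ and standard deviation at most $CD$ under $\phi^\star_{tl}$. Proposition 2(i), with a moment of order at least $8/\gamma$, bounds the misclassification probability by $Cn^{-2}$. The Cauchy–Schwarz inequality gives (A10).

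Now let $\widehat\Delta<n^{\gamma/4}$, and put $a=\lceil4/\gamma\rceil$. Consider the subspace of $L^1$ formed by the sums $\sum_lq_l\widehat\phi_{tl}$ with $\deg q_l\le2a$. By Lemma 2, the functional that sends such a sum to $\int q_m\widehat\phi_{tm}$ is well defined and has norm at most $C$. The Hahn–Banach theorem represents it by a function $w_{tm}$ bounded by $C$. This is (A1).

By (A9), $D(\widehat\phi_{tl},\phi^\star_{tl})\le Cn^{-\gamma/4}$. Expand $\phi^\star_{tl}$ around $\widehat\phi_{tl}$ as in Lemma 1(ii). The polynomial part contributes zero by (A1), and the remainder contributes at most $Cn^{-a\gamma/4}\|q\|_{\phi^\star_{tl}}$. This proves (A10).

To make the choice of $w_{tm}$ measurable, first move each $\widehat\phi_{tl}$ by at most $1/n$ into a fixed countable dense family of regular densities. Only countably many choices are then needed, and none of the bounds changes.

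*Step 3: weighted moments.* Fix $m$. Write $W_t=W_{tm}$ and $E_t=Y_t-B_m^\star Z_t$, and define
$$\widehat G=\frac1n\sum_tW_tZ_tZ_t^\top,\qquad G=\frac1n\sum_tg_t\pi_t^\star(m)Z_tZ_t^\top .$$
We show that
$$\|\widehat G-G\|_{\max}+\Big\|\frac1n\sum_tW_tZ_tE_t^\top\Big\|_{\max}+\Big\|\frac1n\sum_tW_t(E_tE_t^\top-\Sigma_m^\star)\Big\|_{\max}\le C\eta.\tag{A11}$$

Each entry involves a sum $\sum_tW_tq_t(Y_t)$, where $q_t$ has degree at most two and $\mathcal F_{t-1}$-measurable coefficients. Let $v_t=\max_l\|q_t\|_{\phi^\star_{tl}}$. On $\mathcal G^+$, we have $v_t\le CL_1$ and $\sum_tv_t^2\le Cn$. By (A10), the conditional means add up to
$$\sum_tg_t\pi_t^\star(m)\int q_t\phi^\star_{tm}+O(1).$$
The main term is an entry of $nG$ for the first matrix, and is zero for the other two.

By Proposition 2(i), each centered summand has conditional moment generating function at most $\exp(Cz^2v_t^2)$ for $|z|\le c/v_t$. Omit the terms with $v_t>CL_1$. This rule is predictable and changes nothing on $\mathcal G^+$. Since $L_1^3\le n$, we may take $z=\pm c\eta$. The exponential supermartingale inequality then bounds the centered sum by $C|z|n+3L_1/|z|\le Cn\eta$, outside probability $2e^{-3L_1}$. A union bound over $O(d^2)$ entries proves (A11).

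*Step 4: inversion.* Call $u$ sparse if it has at most $2k$ nonzero entries besides the first. For such $u$, the event $\mathcal G^+$ gives $u^\top Gu\le C\|u\|^2$.

For a fixed sparse unit vector, Lemma 4 gives $|u^\top Z_t|\ge c$ for at least $3n/4$ times, outside probability $e^{-cn}$. Together with Step 1, this gives $u^\top Gu\ge c$. A net of small constant mesh on each support has at most $e^{CkL}$ points in total. A union bound and the upper bound above therefore give $u^\top Gu\asymp\|u\|^2$ for all sparse $u$.

Let $u_i$ be row $i$ of $\widetilde B_m-B^\star_m$. The true row is feasible in the minimization, so (A11) gives $\|\widehat Gu_i\|_\infty\le C\eta$. Thus
$$c\|u_i\|^2\le u_i^\top\widehat Gu_i+C\eta\|u_i\|_1^2\le C\sqrt k\,\eta\|u_i\|+Ck\eta\|u_i\|^2 .$$
Since $k\eta$ is small, $\|u_i\|\le C\sqrt k\,\eta$ and $\|u_i\|_1\le Ck\eta$.

Replacing $E_t$ by the fitted residual changes the last matrix in (A11), entrywise, by at most $C(k\eta^2+k^2\eta^3)\le C\eta$. The average $n^{-1}\sum_tW_t$ is the first diagonal entry of $\widehat G$, so it is at least $c$. As $\Sigma_m^\star$ is feasible, $\|\widetilde\Sigma_m-\Sigma_m^\star\|_{\max}\le C\eta$.

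For the precision matrices, use $\widetilde\Omega_m-\Omega^\star_m=\widetilde\Omega_m(\Sigma_m^\star-\widetilde\Sigma_m)\Omega_m^\star$. In the precision case, the rows of both outer factors have $\ell_1$ norm at most $b\sqrt k$. In the covariance case, the middle factor has operator norm at most $Ck\eta$. Either way, the last bound follows. □

For bounded $k$ and $\Delta^2$ of order $d$, Theorem 3 with $\gamma=1/3$ allows $d$ and $s$ as large as $\exp(cn^{1/3})$. For bounded $k$ and $\Delta$, it allows $s$ of order $n^{1-\gamma}/L_1^2$, for any $\gamma>0$.

### A2.4 Optimality

**Theorem 4.** *Fix $\gamma\in(0,1)$, and let $b$ and $d$ be sufficiently large. Suppose that Assumption 2 holds, that $k\le d^{1-\gamma}$, and that $1/b\le\Delta\le\sqrt d$. There is a finite family of models in $\Theta(b)$ that satisfy the hypotheses of Proposition 1 and have separation $\Delta$, $s\asymp dk$ and $\theta_{\min}\asymp\sqrt{L/n}$, with the following property. For every estimator, even one that observes the regime path, some member of the family gives*
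$$\mathbb P\big\{\rho^2(\widehat\theta)\ge c\,sL/n\big\}\ge1/2 .$$
*Moreover, no estimator recovers the zero pattern with probability at least $1/2$ throughout the family.*

*Proof.* Take $X_1=0$, $\nu_m=0$, $\alpha_{ml}=1/M$ and $\Gamma_m=(1+m\Delta/\sqrt d)I$. All regimes have the same lag-one matrix $\tau H$ and no other lags, where $\tau=c_4\sqrt{L/n}$.

Let $d'=\lfloor d/k\rfloor$. The leading block of $H$ is a $k\times k$ array of $d'\times d'$ permutation matrices, and its other entries vanish. Then $H$ has $N_0=k^2d'\asymp dk$ ones, and $\|\tau H\|_{\rm op}\le k\tau\le1/2$. These models have the stated properties.

There are $(d'!)^{k^2}\ge(d'/e)^{N_0}$ such matrices. At most $2^{N_0}d'^{\,N_0/2}$ of them share half or more of their ones with a given matrix. Greedy selection gives at least $\{\sqrt{d'}/(2e)\}^{N_0}\ge e^{cN_0L}$ matrices with
$$N_0\le\|H-H'\|_F^2\le2N_0\qquad(H\ne H').$$

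Since $\mathbb EY_tY_t^\top\preceq CI$, the Kullback–Leibler divergence between two joint laws of regimes and observations is at most $Cn\tau^2N_0=Cc_4^2N_0L$. For small $c_4$ and large $d$, Fano's inequality shows that every rule identifies $H$ with average probability less than $1/(2M)$.

Suppose that an estimator had $\rho(\widehat\theta)<\tau\sqrt{N_0}/2$ with probability at least $1/2$ under every member. Pick one of its regimes uniformly at random, and return the $H$ for which $\tau H$ is nearest to its lag-one matrix. This rule succeeds with probability at least $1/(2M)$, a contradiction. The zero pattern determines $H$, which proves the last claim. □

Theorems 1 and 4 identify $sL/n$ as the minimax order of the squared error over these classes. They also show that $n\Delta^2\asymp sL$ is the threshold for estimating the regimes to within a fraction of their separation. For bounded $k$ and $\log n=O(\log d)$, the signal strength required in Theorem 3 is optimal up to a constant.
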